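\documentclass[prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{Limits on the moment accuracy of free convolution approximations to the Anderson model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The density of states of the Anderson model can be approximated by splitting $H=A+B$ and freely convolving the spectra of the fragments. The best previously known splitting first errs at the eighth moment. We ask how much better one can do with nontrivial, periodic, finite-range splittings that keep each site energy on its own site and are the same at all noise strengths. On $\mathbb Z^d$ with $d\ge2$, and for noise of nonzero skewness, the first error can be postponed to the twelfth moment and no further. For noise of zero skewness other than symmetric binary noise, in particular for Gaussian noise, the optimum is the fourteenth moment. On the chain the optimum lies between the tenth and twelfth moments, and it is the tenth for fragments without triangles. These gains require cancellations, since some centered joint moment of degree at most eight is always nonzero.
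\end{abstract}

\maketitle

The density of states (DOS) of a disordered material is rarely known exactly. Free probability offers an approximation: write the Hamiltonian as a sum of two simpler fragments, and replace its DOS by the free convolution of theirs. Chen \emph{et al.}~\cite{Chen} graded such an approximation by its degree, the order of the first moment that it gets wrong. For the Anderson chain they found degree 8 when site energies are separated from hopping (their Scheme~I), and degree 4 when the chain is cut into dimers (Scheme~II). They asked whether some splittings are inherently better than others, and anticipated more accurate ones.

Degree 8 was later found on other lattices~\cite{Welborn}, and it is still the value reported in a recent review~\cite{Kim}. We know of no better splitting, and of no bound on what a splitting can achieve. Here we supply both. In every dimension $d\ge2$ the construction meets the bound, for every noise distribution with finite moments except the symmetric binary one. The obstruction is simple. To reproduce repeated scattering between two sites, the fragment containing the noise must have the correct sums of fourth and sixth powers of its hopping amplitudes. By the Cauchy--Schwarz inequality, this leaves no variance for the other fragment.

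\paragraph{The degree of a splitting.---}

Let $H=D+T$ act on $\mathbb Z^d$. Here $T$ is the adjacency matrix, with coordination number $q=2d$, and $D=\mathrm{diag}(h_i)$ with $h_i=\sigma\xi_i$. The $\xi_i$ are independent and identically distributed, with mean $0$, variance $1$ and finite moments $m_k$ of all orders. A \emph{splitting} is a decomposition
\begin{equation}
A=\mathrm{diag}(\alpha_ih_i)+C,\qquad B=H-A,\label{eq:split}
\end{equation}
where the real numbers $\alpha_i$ and the Hermitian matrix $C$ are nonrandom, periodic and independent of $\sigma$, and $C$ has finite range. The period and range are arbitrary. Schemes~I and~II are of this form, as is any periodic way of sharing the matrix elements of $H$ between two fragments. A splitting is \emph{proper} if neither fragment is a multiple of the identity. A \emph{triangle} of a matrix $X$ is a triple of distinct sites with $X_{ij}X_{jl}X_{li}\ne0$.

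An overline denotes the average over the sites of a period cell, and $\av X=\overline{\mathbb E X_{ii}}$ is the normalized expected trace. We write $\mu_k(X)=\av{X^k}$ for the moments and $\kappa_k(X)$ for the \emph{free} cumulants, which add under the free convolution $\boxplus$~\cite{Nica}. The \emph{degree} of a splitting is the least $k$ such that $\mu_k(H)\ne\mu_k(A\boxplus B)$ for some $\sigma>0$. Thus the degree exceeds $r$ exactly when
\begin{equation}
\kappa_k(H)=\kappa_k(A)+\kappa_k(B)\qquad(k\le r)\label{eq:add}
\end{equation}
as polynomials in $\sigma$. Our main result concerns the supremum $k_*$ of the degree over all proper splittings.

\medskip\noindent\textbf{Theorem.}
\emph{(a) Let $d\ge2$. Then}
\[
k_*=\begin{cases}12&\text{if }m_3\ne0,\\ 14&\text{if }m_3=0\text{ and }m_4>1.\end{cases}
\]
\emph{In the remaining case, $\xi_i=\pm1$, we have $k_*\ge14$.}

\emph{(b) Let $d=1$. Then $10\le k_*\le12$ for every noise distribution. Among proper splittings whose fragments have no triangles, the largest degree is exactly $10$.}

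\emph{(c) In each dimension, one splitting gives these lower bounds for all noise distributions at once. Its fragment $A$ is a direct sum of independent, identically distributed finite blocks, and $B$ is nonrandom.}
\medskip

We prove the general upper bounds first, then construct the splittings, and finally treat the chain.

\paragraph{The noise cannot be shared.---}

Suppose that the degree exceeds 4, and put $\alpha_i'=1-\alpha_i$. The $\sigma^2$ coefficient of (\ref{eq:add}) at $k=2$ gives $\overline{\alpha^2}+\overline{\alpha'^2}=1$, so $\overline{\alpha\alpha'}=0$. The $\sigma^4$ coefficient at $k=4$ gives
\[
m_4-2=m_4\,\overline{\alpha^4+\alpha'^4}-2\big(\overline{\alpha^2}\big)^2-2\big(\overline{\alpha'^2}\big)^2 .
\]
Since $\alpha^4+\alpha'^4=1-4\alpha\alpha'+2\alpha^2\alpha'^2$, this reads
\[
2m_4\,\overline{\alpha^2\alpha'^2}+4\,\overline{\alpha^2}\;\overline{\alpha'^2}=0 .
\]
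Hence all the noise lies in one fragment. After exchanging the fragments and moving a constant between them if necessary,
\begin{equation}
A=D+C,\qquad B=T-C,\qquad\av C=0.\label{eq:reduced}
\end{equation}
Put $s=\av{C^2}$ and $b=\av{B^2}$. For a proper splitting, (\ref{eq:add}) at $k=2$ gives
\begin{equation}
s=q-b<q.\label{eq:variance}
\end{equation}
Now define
\[
F_k(C)=\kappa_k(C)+\kappa_k(T-C)-\kappa_k(T),\qquad
e_k(C)=\frac{\kappa_k(D+C)-\kappa_k(D)-\kappa_k(C)}{k}.
\]
The first quantity is independent of $\sigma$ and the second vanishes at $\sigma=0$. So (\ref{eq:reduced}) has degree greater than $r$ if and only if
\begin{equation}
F_k(C)=0\quad\text{and}\quad e_k(C)=e_k(T)\qquad(k\le r).\label{eq:criterion}
\end{equation}

\paragraph{Expanding the error in closed paths.---}

All series below are formal, in a real variable $g$, and $[g^k]$ extracts a coefficient. For centered Hermitian $X$, let $R_X(g)=\sum_{n\ge2}\kappa_n(X)g^{n-1}$ and
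\[
K^X=\big(1+gR_X(g)-gX\big)^{-1}-1=\sum_{n\ge1}g^nK_n^X .
\]
The definition of the $R$-transform says that $\av{K^X}=0$. The coefficients are the free Appell polynomials~\cite{Anshelevich}, which are monic and begin with
\[
K_1^X=X,\qquad K_2^X=X^2-\kappa_2,\qquad K_3^X=X^3-2\kappa_2X-\kappa_3 .
\]
With $z=1/g+R_D(g)+R_C(g)$, we have the factorization used by Haagerup to prove additivity of the $R$-transform~\cite{Haagerup},
\[
g(z-D-C)=(1+K^D)^{-1}\,(1-K^DK^C)\,(1+K^C)^{-1}.
\]
Take the trace of its logarithm, and subtract the same identity for free copies of $D$ and $C$. For free copies every $\av{(K^DK^C)^n}$ vanishes, so
\begin{equation}
\sum_k\frac{\mu_k(D+C)-\mu_k(D\boxplus C)}{k\,z^k}
=\sum_{n\ge1}\frac{\av{(K^DK^C)^n}}{n}=:\Psi_C(g)=\sum_k\psi_kg^k.\label{eq:psi}
\end{equation}
This is a form of the multiple scattering expansion about the coherent potential approximation (CPA)~\cite{Velicky}.

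By (\ref{eq:psi}), the error in the $k$th moment is linear in the $\psi_j$ with $j\le k$. The cumulant $\kappa_k$ is a polynomial of weight $k$ in the moments. For $k\ge2$, Lagrange inversion gives $\kappa_k=-[z^{-1}]G^{1-k}/(k-1)$, where $G(z)=\sum_n\mu_nz^{-n-1}$. Expand this polynomial about the moments of $D\boxplus C$, for which $G(z)=g$. Differentiating (\ref{eq:psi}) shows that $G$ changes by $\delta G=-\Psi_C'(G)G'$. The linear term is therefore $[z^{-1}]G^{-k}\delta G=[g^{-1}]g^{-k}\Psi_C'(g)=k\psi_k$, and
\begin{equation}
e_k(C)=\psi_k+\big(\text{terms divisible by some }\psi_i\psi_j\text{ with }i+j\le k\big).\label{eq:linear}
\end{equation}

The matrix $K^D$ is diagonal, with independent centered entries $x\xi_i+x^2(\xi_i^2-1)+\cdots$, where $x=\sigma g$. Their second and third moments are series in $x$,
\begin{equation}
\tau_2=x^2+O(x^3),\qquad\tau_3=m_3x^3+3(m_4-1)x^4+O(x^5).\label{eq:tau}
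\end{equation}
Thus $\av{(K^DK^C)^n}$ is a sum over closed paths of $n$ steps that visit no site exactly once. A step from $i$ to $j$ has weight $K^C_{ij}$, and we call it a rest if $i=j$.

Fix $r\in\{10,12,14\}$, and suppose that
\begin{equation}
K^C_{ii}=O(g^{r/2})\quad\text{for every }i.\label{eq:regular}
\end{equation}
Then paths with rests contribute only $O(g^{r+1})$. Indeed, two rests already give order $g^{r+2}$. A contributing path with exactly one rest has $n\ge5$, and so has order at least $5+4+r/2>r$.

There are no contributing paths without rests for $n\le3$ or $n=5$. For $n=4$ there is $ijij$. For $n=6$ there are $ijijij$ and four patterns on three sites, namely $ijlijl$ and the three rotations of $ijlilj$. Paths with $n\ge7$ contribute $c\,\sigma^7g^{14}+O(g^{15})$ for a constant $c$. Hence
\begin{equation}
\Psi_C=\frac{\tau_2^2}{4}\,S(g)+\frac{\tau_3^2}{6}\,(Qg^6+\cdots)+\frac{\tau_2^3}{6}\,(\Theta g^6+\cdots)+c\,\sigma^7g^{14}+O(g^{r+1}),\label{eq:expansion}
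\end{equation}
where the dots are higher powers of $g$ with coefficients independent of $\sigma$, and
\[
S(g)=\overline{\sum_{j\ne i}|K^C_{ij}|^4}=\sum_{l\ge4}S_lg^l,\qquad
Q=\overline{\sum_j|C_{ij}|^6},\qquad
\Theta=\overline{\sum_{j,l}\big(3|t_{ijl}|^2+\mathrm{Re}\,t_{ijl}^2\big)},
\]
with $t_{ijl}=C_{ij}C_{jl}C_{li}$. Note that $C_{ii}=0$ by (\ref{eq:regular}). So $\Theta\ge0$, with equality exactly when $C$ has no triangles. Since $\Psi_C=O(g^8)$, Eq.~(\ref{eq:linear}) gives $e_k(C)=\psi_k$ for all $k\le15$.

For $C=T$, the diagonal of $K^T$ is constant and therefore zero. Moreover $S_4=Q=q$ and $\Theta=0$. In particular, Scheme~I ($C=0$) misses the eighth moment by $8e_8(T)=2q\sigma^4$. This agrees with Refs.~\cite{Chen,Welborn}, since the words $(AB)^4$ and $(BA)^4$ each contribute $q\sigma^4$.

\paragraph{Upper bounds on the degree.---}

Let a proper splitting have degree greater than $r\in\{10,12,14\}$. We first show that (\ref{eq:regular}) holds. The series $\Psi_C$ is divisible by $\sigma^2$, and its $\sigma^2$ coefficient is $\frac12g^2\,\overline{(K^C_{ii})^2}$. For $T$ this coefficient vanishes. By (\ref{eq:criterion}) and (\ref{eq:linear}), it is $O(g^{r+1})$ for $C$. The leading terms of a sum of squares of real series cannot cancel, and (\ref{eq:regular}) follows.

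Thus (\ref{eq:expansion}) applies, and $\Psi_C-\Psi_T=O(g^{r+1})$. Comparing coefficients of $\sigma^4$ gives
\begin{equation}
S_l(C)=S_l(T)\qquad(l\le r-4).\label{eq:S}
\end{equation}
The whole first term of (\ref{eq:expansion}) therefore cancels from $\Psi_C-\Psi_T$ through order $g^r$. Also $S_4(C)=\overline{\sum_j|C_{ij}|^4}=q$, so the Cauchy--Schwarz inequality and (\ref{eq:variance}) give
\begin{equation}
Q\ge q^2/s>q.\label{eq:CS}
\end{equation}

If the degree exceeds 12, the coefficient of $\sigma^6g^{12}$ requires
\begin{equation}
m_3^2\,(Q-q)+\Theta=0.\label{eq:twelve}
\end{equation}
By (\ref{eq:CS}), this forces both $m_3=0$ and $\Theta=0$. If the degree exceeds 14, the coefficient of $\sigma^8g^{14}$ then requires $9(m_4-1)^2(Q-q)=0$. Hence $m_4=1$, which means that $\xi_i=\pm1$. This proves the upper bounds in (a).

\paragraph{Splittings of high degree.---}

Write the hopping in direction $a$ as $T_a=U_a+V_a$, where $U_a$ exchanges the coordinates $2n$ and $2n+1$, and $V_a$ exchanges $2n-1$ and $2n$. We take $C$ to be a real symmetric combination of words of odd length in these involutions.

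Such a $C$ commutes with the reflections of each coordinate about half-integers, which together act transitively on sites. So $K^C$ has zero diagonal, and (\ref{eq:expansion}) holds with $r=14$. Both $C$ and $T-C$ couple only opposite sublattices. Hence $F_k=0$ for odd $k$, $\Theta=0$, and the three series in $g$ that multiply $\tau_2^2$, $\tau_3^2$ and $\tau_2^3$ are even. Also,
\begin{equation}
S_4=\sum_jC_{0j}^4,\qquad S_6=4\sum_jC_{0j}^3(K_3^C)_{0j},\qquad
S_8=\sum_j\Big[4C_{0j}^3(K_5^C)_{0j}+6C_{0j}^2(K_3^C)_{0j}^2+(K_2^C)_{0j}^4\Big].\label{eq:S468}
\end{equation}
For $d\ge2$ we shall solve the nine equations
\begin{equation}
F_2=F_4=\dots=F_{12}=0,\qquad S_l(C)-S_l(T)=0\quad(l=4,6,8).\label{eq:system}
\end{equation}
By (\ref{eq:tau}) and (\ref{eq:expansion}), they imply $\Psi_C-\Psi_T=O(g^{12})$ for every noise distribution, and $\Psi_C-\Psi_T=O(g^{14})$ when $m_3=0$. The degree is then at least 12 or 14, respectively. For $d=1$ we solve only the five equations for $F_2,\dots,F_8$ and $S_4$, which give degree at least 10.

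The improper solution $C=T$ is a singular point of this system, and we look for other solutions that branch from it. Let $Z=U_1-V_1$. It anticommutes with $T_1$, commutes with the other $T_a$, and satisfies $Z^2=4-T_1^2$. Hence $\av{Z^2}=\av{Z^2T_1^2}=2$. Set
\begin{equation}
C=T+\varepsilon X+\varepsilon^2Y,\qquad\beta=\av{X^2}.\label{eq:ansatz}
\end{equation}
We will choose $Y$ to be translation invariant, and $X$ to have nearest-neighbor part $Z$ and to change sign under a unit translation in direction 1. Then $\av{TX}=0$, and each left side in (\ref{eq:system}) is an even polynomial in $\varepsilon$ that vanishes at $\varepsilon=0$. Dividing by $\varepsilon^2$ and setting $\varepsilon=0$ gives the \emph{reduced} equations. By the implicit function theorem, a solution of the reduced equations with invertible Jacobian continues to a solution with invertible Jacobian for all small $\varepsilon\neq0$.

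Expand $K_3^C=K_3^T+\varepsilon X'+\varepsilon^2Y'+\cdots$, where
\[
X'=T^2X+TXT+XT^2-2qX.
\]
The reduced equation for $F_2$ is $\av{TY}=-\beta$, so that $s=q-\beta\varepsilon^2+\cdots$. The one for $F_4$ then becomes $4\av{T^3Y}+2\av{XX'}+8q\beta=0$. Consequently
\[
\av{TY'}=3\av{T^3Y}+\av{XX'}+6q\beta=-\tfrac12\av{XX'}.
\]
Only nearest neighbors contribute to $S_4$ and $S_6$ at order $\varepsilon^2$, and the nearest-neighbor entries of $K_3^T$ equal $q-3$. Given the equations for $F_2$ and $F_4$, the reduced equations for $S_4$ and $S_6/4$ are therefore
\begin{align}
12-4\beta&=0,\label{eq:red4}\\
-\tfrac12\av{XX'}+3\av{ZX'}+3(q-3)(2-\beta)&=0.\label{eq:red6}
\end{align}
Neither involves $Y$.

For $d=1$, take $X=Z+w(U_1V_1U_1-V_1U_1V_1)$ and $Y=\sum_{n=1}^4y_nT^{2n-1}$. The reduced equation for $F_{2n}$ depends on $Y$ through $2n\av{T^{2n-1}Y}$ plus a combination of the $\av{T^{2j-1}Y}$ with $j<n$. The Gram matrix of the odd powers of $T$ is invertible, so these equations determine the $y_n$ with invertible Jacobian. Since $\beta=2+2w^2$, Eq.~(\ref{eq:red4}) has the simple root $w=1/\sqrt2$. This is the solution we need.

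For $d\ge2$, put $T_\perp=T-T_1$, $p=q-2$ and $W=T_\perp^2-p$. Counting closed walks gives $\av{T_\perp^4}=3p^2-3p$ and $\av{T_\perp^6}=15p^3-45p^2+40p$. Thus
\[
\omega:=\av{W^2}^{1/2}=\sqrt{p(2p-3)}\ge\tfrac23p,\qquad
\lambda:=\frac{\av{W^3}}{\av{W^2}}=\frac{4(p-2)(2p-5)}{2p-3}\in[0,4(p-2)].
\]
Let $W'$ be $1/\sqrt2$ times the sum of the translations by $\pm6$ in direction 2, which is an even polynomial in $T_2$. Let $\Lambda=\sum_a(T_a^2-2)$, and let $Y_7$ be the component of $\Lambda T$ orthogonal to $T,T^3,\dots,T^{11}$ in the trace inner product. It is nonzero, because $(\sum_at_a^2-q)\sum_at_a$ is not a function of $\sum_at_a$ on $[-2,2]^d$. We take
\[
X=Z\Big(1+\frac u\omega W+wW'\Big),\qquad Y=\sum_{n=1}^6y_nT^{2n-1}+y_7Y_7 .
\]
As before, the reduced equations for $F_2,\dots,F_{12}$ determine $y_1,\dots,y_6$ as functions of $(u,w)$. They do not involve $y_7$.

The commutation rules give $X'=(T_1^2+3W+q-6)X$. The trace factorizes between direction 1 and the others. Since $W$ has range 2, we have $\av{W'}=\av{W'W}=\av{W'W^2}=\av{W'^2W}=0$. It follows that
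\[
\beta=2(1+u^2+w^2),\qquad \av{XX'}=(q-5)\beta+12\omega u+6\lambda u^2,\qquad\av{ZX'}=2(q-5)+6\omega u .
\]
Equation (\ref{eq:red4}) sets $\beta=3$, and (\ref{eq:red6}) becomes
\[
f(u):=\tfrac32(p-7)+12\omega u-3\lambda u^2=0 .
\]
For $p\ge2$, the bounds on $\omega$ and $\lambda$ give $f(\frac12)\ge\frac52p-\frac92>0$ and $f(-\frac12)\le-\frac52p-\frac{21}2<0$. As $f$ has degree at most two, it has a simple root with $|u|<\frac12$. Then $w=(\frac12-u^2)^{1/2}>0$, so $(\beta,u)$ can replace $(u,w)$ as local coordinates.

It remains to match $S_8$. Its reduced equation is affine in $y_7$, with slope equal to the derivative of $S_8$ at $T$ along $Y_7$. In that direction $\kappa_2$ and $\kappa_4$ are stationary. The derivatives of the first two terms of $S_8$ in (\ref{eq:S468}) are supported on nearest neighbors, where $K_3^T$ and $K_5^T$ are constant. They are therefore combinations of $\av{TY_7}$, $\av{T^3Y_7}$ and $\av{T^5Y_7}$, which vanish. The nonzero entries of $K_2^T$ equal 1 on the support of $\Lambda$ and 2 elsewhere, so its entrywise cube is $4K_2^T-3\Lambda$. The slope is thus
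\[
8\av{(4K_2^T-3\Lambda)TY_7}=-24\av{Y_7^2}\ne0 .
\]
This fixes $y_7$. After $y_1,\dots,y_6$ are eliminated, the Jacobian of the remaining three equations in $(\beta,u,y_7)$ is triangular with nonzero diagonal. So the reduced equations have a solution with invertible Jacobian, as required.

\paragraph{Passing to finite clusters.---}

Fix a small $\varepsilon\ne0$ and the corresponding solution. Tile $\mathbb Z^d$ by translates of $\{0,\dots,L-1\}^d$, with $L$ even. Redefine $V_a$ so that it joins opposite faces of the same box instead of adjacent boxes, and let $\tilde C$ be the polynomial (\ref{eq:ansatz}) in the redefined involutions. Each box is now a torus, and $D+\tilde C$ is a direct sum of independent, identically distributed blocks.

Reflections still act transitively on each torus, and $\tilde C$ and $T-\tilde C$ still couple only opposite sublattices. The same equations therefore still suffice. For large $L$, the finitely many quantities $\kappa_k(\tilde C)$ and $S_l(\tilde C)$ that occur in them equal those of $C$, because the paths involved are too short to wrap around a torus. The diagonal entries of $(T-\tilde C)^k$ and $(T-C)^k$ are bounded uniformly in $L$, and differ only within a bounded distance of the faces.

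The equations, viewed as polynomials in the unknowns, thus change by $O(1/L)$ in each coefficient. A solution with invertible Jacobian survives this change when $L$ is large. The resulting splitting is proper, since $T-\tilde C$ contains the bonds between boxes, and neither fragment has a triangle. This proves (c) and all the lower bounds.

\paragraph{The one-dimensional chain.---}

Let $d=1$. We show that a proper splitting (\ref{eq:reduced}) has degree at most 10 if $C$ has no triangles. This completes (b), because by (\ref{eq:twelve}) a degree above 12 would force $C$ to have no triangles.

Suppose that $C$ has no triangles and the degree exceeds 10. By (\ref{eq:regular}), the matrices $C,\dots,C^4$ have constant diagonals. The equation $F_2=0$ gives $\av{TC}=s$. Since $\kappa_4(T)=-2$ and $\kappa_4(B)\ge-b^2$, the equation $F_4=0$ gives
\[
\av{(C^2-s)^2}=\kappa_4(C)+s^2\le s^2+b^2-2=2(s-1)^2 .
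\]
With no triangles, $(C^2)_{ij}=0$ whenever $C_{ij}\ne0$. So (\ref{eq:S}) at $l=4$ and $l=6$ gives
\[
\overline{\sum_j|C_{ij}|^4}=2,\qquad\mathrm{Re}\,\overline{\sum_j|C_{ij}|^2C_{ij}\,(C^3-2sC)_{ji}}=-2 .
\]
We rescale by setting $1+\eta=2/s$, $M=\sqrt{1+\eta}\,C$, $N=M^2-2$ and $P_{ij}=|M_{ij}|^2M_{ij}$. Every row of $M$ has squared norm 2, and $N$ has zero diagonal. The conditions become
\begin{equation}
\begin{gathered}
\av{TM}=2(1+\eta)^{-1/2},\qquad\overline{\sum_k|M_{jk}|^4}=2(1+\eta)^2,\\
\av{N^2}\le2(1-\eta)^2,\qquad\mathrm{Re}\av{PMN}=2(1+\eta)^2(1-\eta).
\end{gathered}\label{eq:chain}
\end{equation}
The fourth powers in a row of $M$ sum to at most 4, so $0<\eta\le\sqrt2-1$. The diagonal of $N^2$ is constant, so every row of $N$ has norm at most $\sqrt2$.

Consider $\Gamma=\mathrm{Re}\av{PMN}-\frac34\av{N^2}$. By (\ref{eq:chain}),
\begin{equation}
\Gamma\ge\tfrac12+5\eta-\tfrac72\eta^2-2\eta^3.\label{eq:lower}
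\end{equation}
To bound it from above, use $\av{N^2}=\av{M^2N}$ to write
\[
\Gamma=\frac12\,\overline{\sum_{i,k}(p_i+p_k-1)M_{ij}M_{jk}N_{ki}}-\frac14\av{N^2},
\]
where the average is over $j$ and $p_k=|M_{jk}|^2$. Call $k$ distant if $|k-j|\ge2$. For fixed $j$, put $p_\pm=p_{j\pm1}$ and
\[
\delta=\sum_{k\text{ distant}}p_k=2-p_+-p_-,\qquad v=(p_+-1)^2+(p_--1)^2,\qquad y=|N_{j-1,j+1}| .
\]
Since $\av{N^2}\ge2\,\overline{y^2}$, the last term of $\Gamma$ contributes at most $-y^2/2$ per site. We divide the sum into three parts.

(i) The terms in which $i$ and $k$ are both neighbors of $j$, together with $-y^2/2$, give at most
\[
\sqrt{p_+p_-}\,y-\tfrac12y^2\le\tfrac12p_+p_-=\tfrac12-\tfrac12\delta+\tfrac14\delta^2-\tfrac14v .
\]

(ii) For distant $k$ we have $\sum_\pm(p_\pm+p_k-1)^2=v-2p_k(\delta-p_k)\le v$. By two applications of the Cauchy--Schwarz inequality, the terms with exactly one distant index give at most
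\[
\sqrt2\sum_\pm\sqrt{p_\pm}\,\Big(\sum_{k\text{ distant}}p_k(p_\pm+p_k-1)^2\Big)^{1/2}\le\sqrt{2(2-\delta)\delta v}\le\tfrac12v+\delta(2-\delta).
\]

(iii) When both indices are distant, the $-1$ in $p_i+p_k-1$ contributes at most $\delta$, because $N\ge-2$ as an operator. The remainder is at most
\[
\sqrt2\sum_{i\text{ distant}}p_i\sqrt{p_i(\delta-p_i)}\le\delta^2/\sqrt2 .
\]

Adding the three parts gives $\Gamma\le\frac12+\frac14\overline v+\frac52\overline\delta$. Now $v=p_+^2+p_-^2-2+2\delta$, so $\overline v\le4\eta+2\eta^2+2\overline\delta$ by (\ref{eq:chain}). Comparison with (\ref{eq:lower}) shows that $M$ must have substantial weight on distant sites:
\begin{equation}
3\,\overline\delta\ge4\eta-4\eta^2-2\eta^3.\label{eq:far1}
\end{equation}

The overlap of $M$ with $T$ does not allow this much. The function $\phi(p)=p^2-6p+8\sqrt p-3$ is increasing, since $\phi'(p)=2(\sqrt p-1)^2(\sqrt p+2)/\sqrt p$. Also $\phi(1+t)+\phi(1-t)\le0$ for $|t|\le1$, since $\sqrt{1+t}+\sqrt{1-t}\le2-t^2/4$. As $p_++p_-\le2$, it follows that $\phi(p_+)+\phi(p_-)\le0$. Together with $\sum_{k\text{ distant}}p_k^2\le2\delta$, this gives
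\[
\sum_kp_k^2\le18-4\delta-8(\sqrt{p_+}+\sqrt{p_-}).
\]
Average over $j$, noting that $\overline{\sqrt{p_+}+\sqrt{p_-}}\ge\av{TM}$. From (\ref{eq:chain}) and $(1+\eta)^{-1/2}\ge1-\frac12\eta+\frac38\eta^2-\frac5{16}\eta^3$ we obtain
\begin{equation}
4\,\overline\delta\le4\eta-8\eta^2+5\eta^3.\label{eq:far2}
\end{equation}
Equations (\ref{eq:far1}) and (\ref{eq:far2}) require $1+2\eta\le\frac{23}4\eta^2$. This is impossible, because $\frac{23}4(\sqrt2-1)^2<1$. The theorem is proved.

\paragraph{Relation to other approximations.---}

References~\cite{Chen,Partial} find the degree by locating the first centered joint moment of $A$ and $B$ that is nonzero. That test never returns more than 8 for a proper splitting. Suppose that all centered joint moments of degree at most 8 vanished for every $\sigma$. Then the splitting would reduce to (\ref{eq:reduced}). The $\sigma^2$ coefficient of $\av{(AB)^2}$ is $\overline{B_{ii}^2}$, so $B$ would have zero diagonal. The $\sigma^4$ coefficient of $\av{(AB)^4}$ would then be $\overline{\sum_j|B_{ij}|^4}>0$, a contradiction. Scheme~I is therefore optimal term by term. But the test gives only a lower bound on the degree, and in our splittings the errors in different joint moments cancel. This also distinguishes our construction from recent work that makes joint moments exactly free to finite order by a small unitary conjugation~\cite{Davis}. That work likewise solves moment equations by inverting a Gram matrix, but it does not keep $A+B$ fixed.

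Scheme~I is equivalent to the CPA~\cite{Neu}. The pair and cluster extensions of the CPA~\cite{Schwartz,Mills,Jarrell} use nonlocal or matrix-valued self-energies instead of a free convolution of two spectra, and our bounds do not apply to them. We have borrowed from the dynamical cluster approximation~\cite{Jarrell} the device of closing each cluster into a torus.

Our extremal splittings use large clusters and a fragment $B$ of small variance, and we make no claim that they are efficient. A cheaper gain is available if one allows any approximant $(D+C)\boxplus\nu$, where $\nu$ is a distribution of positive variance and finite moments, independent of $\sigma$. The upper bounds in (a) still hold for this class, since their proof used $B$ only through (\ref{eq:variance}) and its independence of $\sigma$.

On the simple cubic lattice, take isolated dimers with enhanced hopping, $C=6^{1/4}U_1$. Then $S_4(C)=6=S_4(T)$, and $\Psi_C-\Psi_T=O(g^{10})$. The free cumulants of orders $2,4,6,8$ are $(6,18,132,810)$ for $T$ and $(\sqrt6,-6,12\sqrt6,-180)$ for $C$. Their differences correspond to the even moments
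\[
6-\sqrt6,\qquad108-24\sqrt6,\qquad2616-726\sqrt6,\qquad75222-23808\sqrt6 .
\]
With the odd moments set to zero, the Hankel matrix splits into two blocks. Their leading minors are approximately $(1,\,36.6,\,9.07\times10^4)$ and $(3.55,\,552)$. These are positive, so a symmetric, finitely supported $\nu$ with these moments exists. One free convolution with the DOS of a random $2\times2$ matrix thus reproduces nine moments for every noise distribution and strength, where the CPA reproduces seven.

Finally, we comment on two restrictions in (\ref{eq:split}). Independence of $\sigma$ cannot be dropped. At a single $\sigma$, let $B$ be translation invariant, with hopping $y_n$ over distance $n=1,\dots,r$ in direction 1, and let $A=H-B$. At $B=0$, the derivative of $\kappa_k(A)+\kappa_k(B)$ with respect to $y_n$ is $0$ for $n\ge k$ and $-2k$ for $n=k-1$. The implicit function theorem then solves (\ref{eq:add}) for $y_1,\dots,y_{r-1}$ at any small $y_r\ne0$. Any finite number of moments can therefore be matched at one noise strength.

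By contrast, keeping each $h_i$ on its own site loses nothing if the splitting must serve all noise distributions. Let $A=C+\sum_ih_i\Pi_i$, with a periodic family of finitely supported Hermitian matrices $\Pi_i$, and put $\Pi_i'=|i\rangle\langle i|-\Pi_i$. Suppose that the degree exceeds 4 for every distribution. The coefficients of $\sigma^2$, $m_3\sigma^3$ and $m_4\sigma^4$ in (\ref{eq:add}) give $\overline{\mathrm{Tr}\,(\Pi_i^k+\Pi_i'^k)}=1$ for $k=2,3,4$. Hence
\[
\overline{\mathrm{Tr}\,\big[\Pi_i^2(1-\Pi_i)^2+\Pi_i'^2(1-\Pi_i')^2\big]}=0 .
\]
So $\Pi_i$ and $\Pi_i'$ are projections whose sum has rank one. One of them vanishes, and we are back in (\ref{eq:split}).

In conclusion, degree 8 can be exceeded in every dimension, but for proper splittings of the form (\ref{eq:split}) the gain is limited. With Gaussian noise, at most thirteen moments can be correct at all noise strengths, and thirteen are attained whenever $d\ge2$. We leave two cases open. We have no upper bound for symmetric binary noise when $d\ge2$, where $\tau_3$ vanishes identically. We also do not know whether triangles allow the degree on the chain to reach 11 or 12.

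\end{document}
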